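# Maximal Leakage of Masking Under Symmetric Unimodal Noise: A Mrs. Gerber's Lemma Without Parity Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $d$th-order masking in an Abelian group of order $M$, the high-noise Mrs. Gerber's lemma for min-entropy of Béguinot et al. loses a factor $M-1$ when $d$ is odd. We ask what the best inequality becomes when each share leaks independently as an arbitrary vector function of its value plus additive noise. Let $\delta=\exp(I_\infty)-1$, where $I_\infty$ is the maximal leakage of the secret, and define $\delta_i$ likewise for share $i$. For symmetric unimodal noise, including multivariate Gaussian noise, we prove that $\delta\le\prod_i\delta_i$ for every group, masking order and noise level. We determine the optimal constant when $M$ is even, when $M$ is prime, or when some share has scalar leakage, and within a factor of two otherwise. In the first three cases it is attained by a single noisy bit. The main tool is a volume inequality for translates of a convex body. It shows that, for such noise, maximal leakage controls the Doeblin coefficient with no dependence on the alphabet size.

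## I. Introduction

Masking protects a cryptographic device by splitting each sensitive variable into $d+1$ shares that leak separately. An evaluator can usually estimate how much one share leaks, and needs to deduce how much the secret leaks. For mutual information this is done by Mrs. Gerber's lemma [17], [10], as shown in [3].

For maximal leakage $I_\infty$ [9], the convenient quantity is $\delta=\exp(I_\infty)-1$. Hirche [7] showed that $\delta=\prod_i\delta_i$ for binary shares. Béguinot, Liu, Rioul, Cheng and Guilley [1] treated every finite Abelian group of order $M$. Under a high-noise assumption they obtained $\delta\le\prod_i\delta_i$ for even $d$, but only $\delta\le(M-1)\prod_i\delta_i$ for odd $d$. Both constants are attained. They left open whether this *parity effect* matters in practice.

The channel that attains $M-1$ announces one value that the share does not take. It is very different from the model that motivates the assumption in [1], a leakage function plus Gaussian noise. That model in fact violates the assumption (Remark 3). This suggests another extremal problem. *If the noise is additive with a given law, and only the leakage function varies, what is the best Mrs. Gerber's lemma, and which leakage function is the worst?*

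Existing tools do not answer this question. Rearrangement inequalities [11], [12], [8] identify extremal distributions, but do not say which posteriors an additive channel can produce. The complementary Doeblin coefficient [14] is submultiplicative under masking. Béguinot et al. [2] showed that it is the optimal parameter in the reduction to random probing of Duc et al. [5]. For general channels, however, converting it to or from maximal leakage costs a factor $M-1$. In large prime fields, the decay rate $(2/\pi)^d$ for one-bit leakage is known from the bound of Benhamouda et al. [4] and the least-significant-bit attack analyzed by Maji et al. [13]; see also Faust et al. [6]. These works do not give the optimal inequality for arbitrary noisy vector leakage.

### Contributions

We first show that the complementary Doeblin coefficient of an additive channel with symmetric unimodal noise is at most $\exp(I_\infty)-1$, in any dimension. For symmetric log-concave noise it is also at least $1-\exp(-I_\infty)$.

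We deduce that the parity effect disappears under symmetric unimodal noise. The optimal constant is $1$ in every group of even order. In groups of prime order it is explicit, and tends to the proportion of alternating permutations of $d$ letters as the prime grows. In groups of odd composite order we characterize it exactly if some leakage is scalar, and within a factor of two otherwise. For skewed unimodal noise the parity effect can occur, but it is bounded by the dimension of the leakage.

Section II fixes the notation. Section III compares the two leakage measures. Section IV proves the Mrs. Gerber's lemmas and a bound on key recovery. Section V concludes.

## II. Preliminaries and Notations

### A. Framework and Notations

Let $\mathcal G$ be an Abelian group of order $M\ge2$, and let $d\ge1$. The shares $X_0,\dots,X_d$ are uniform on $\mathcal G$, and the sensitive variable is $X=X_0+\dots+X_d$. Share $X_i$ leaks $Y_i$ through a channel with density $W_i(y|x)$. The pairs $(X_i,Y_i)$ are independent, and $\mathbf Y=(Y_0,\dots,Y_d)$. Logarithms are natural unless a base is shown.

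For $u:\mathcal G\to\mathbb R$, let $\bar u$ be its mean and $\operatorname{osc}u=\max u-\min u$. Convolution is normalized as $(u*v)(z)=\frac1M\sum_xu(x)v(z-x)$. If $F=u_0*\dots*u_d$, then
$$\bar F=\prod_i\bar u_i,\qquad F-\bar F=(u_0-\bar u_0)*\dots*(u_d-\bar u_d).\tag{1}$$
The channel from $X$ to $\mathbf Y$ is
$$W(\mathbf y|\cdot)=W_0(y_0|\cdot)*\dots*W_d(y_d|\cdot).\tag{2}$$

We write $|C|$ for volume and $\#A$ for cardinality. For subsets of $\mathbb R^k$, $C+S$ is the Minkowski sum and $C\ominus S=\{x:x+S\subset C\}$. A convex body is a compact convex set with nonempty interior.

### B. Maximal Leakage and Doeblin Coefficient

**Definition 1.** For a channel $V$ with input alphabet $\mathcal G$, put $V_y=V(y|\cdot)$ and
$$\delta(V)=\int\max V_y\,dy-1=\int(\max V_y-\bar V_y)\,dy,$$
$$\varepsilon(V)=1-\int\min V_y\,dy=\int(\bar V_y-\min V_y)\,dy.$$

The maximal leakage of $V$ is $I_\infty=\log(1+\delta(V))$. For a uniform input, the conditional min-entropy is $\log M-I_\infty$. The number $\varepsilon(V)$ is the *complementary Doeblin coefficient*. We write $\delta_i,\varepsilon_i$ for the channel $W_i$. From Section IV on, $\delta,\varepsilon$ refer to the masked channel $W$.

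Comparing the integrands gives
$$\frac{\delta(V)}{M-1}\le\varepsilon(V)\le(M-1)\,\delta(V).\tag{3}$$
Erasure channels attain the lower bound. The upper bound is attained by the *exclusion channel* of [1], whose output is uniform among the values different from the input.

### C. Additive Channels with Unimodal Noise

**Definition 2.** A channel is *additive* if its output on input $x$ is $f(x)+Z$. Here $f:\mathcal G\to\mathbb R^k$ is arbitrary, and the noise $Z$ has a density $\varphi$ that does not depend on $x$. The noise is *unimodal* if every level set $C_\lambda=\{\varphi>\lambda\}$ is convex. It is *symmetric* if $\varphi(-z)=\varphi(z)$. The leakage is *scalar* if $k=1$.

Every log-concave density is unimodal. In particular, centered Gaussian noise with any nonsingular covariance matrix is symmetric and unimodal. Different shares may have different leakage functions, dimensions and noise laws.

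**Definition 3.** Let $P$ be the convex hull of $f(\mathcal G)$. The *asymmetry* $\kappa$ of $f$ is the least $\rho\ge1$ such that $-P$ lies in a translate of $\rho P$.

If $P$ has a center of symmetry, then $\kappa=1$. In general $\kappa\le\min(k,M-1)$, by fact (F1) of Appendix A.

## III. Doeblin Coefficient Versus Maximal Leakage Under Unimodal Noise

### A. Comparison Without the Alphabet Size

**Theorem 1.** *Let $V$ be an additive channel with unimodal noise.*

*(a) $\varepsilon(V)\le\kappa\,\delta(V)$.*

*(b) If the noise is symmetric, then $\varepsilon(V)\le\delta(V)$.*

*(c) If the noise is symmetric and log-concave, then $\varepsilon(V)\ge\delta(V)/(1+\delta(V))$.*

**Remark 1.** Both (b) and (c) are sharp for Gaussian noise. A two-valued $f$ gives $\varepsilon(V)=\delta(V)=\eta$ for any chosen $\eta\in[0,1)$. The product of $n$ such channels has $1+\delta(V)=(1+\eta)^n$ and $1-\varepsilon(V)=(1-\eta)^n$. With $\eta=L/n$ and $n\to\infty$, this approaches equality in (c) at maximal leakage $L$.

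The proof uses two geometric lemmas.

**Lemma 1 (Union and Intersection of Translates).** *For every convex body $C\subset\mathbb R^k$ and every finite nonempty $S\subset\mathbb R^k$,*
$$|C+S|+|C\ominus S|\ge2|C|.$$

*Proof.* Translate $S$ so that $0\in S$. Then $C\ominus S\subset C\subset C+S$. Let $g(x)$ be the distance from $x$ to $C$, which is a convex function. Order $S$ arbitrarily, and let $t(x)$ be the first $t\in S$ that maximizes $g(x+t)$.

We claim that $x\mapsto x+t(x)$ is injective. Suppose that $x+t=x'+t'=y$, where $t=t(x)$ and $t'=t(x')$. Maximality gives
$$g(y+(t'-t))=g(x+t')\le g(y),\qquad g(y-(t'-t))=g(x'+t)\le g(y).$$
By convexity, both are equalities. So $t$ and $t'$ are both maximizers for $x$, and also for $x'$. The tie-breaking rule forces $t=t'$, hence $x=x'$.

The map is a translation on each of finitely many Borel sets. Being injective, it preserves volume. If $x\in C\setminus(C\ominus S)$, then $g(x+t(x))>0$, so the image of $x$ lies in $(C+S)\setminus C$. Therefore $|C|-|C\ominus S|\le|C+S|-|C|$. ∎

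**Remark 2.** For convex $S$, this inequality follows from classical mixed-volume bounds [15], [16]. The finite version is stronger, because replacing $S$ by its convex hull enlarges $C+S$ and leaves $C\ominus S$ unchanged. We do not know of an earlier statement of it.

**Lemma 2.** *Let $C$ be a convex body, and put $D(P)=|C|-|C\ominus P|$. For every polytope $P$ and every $\rho\ge1$, $D(\rho P)\le\rho D(P)$.*

This is a classical property of inner parallel bodies [15]. A proof is included in Appendix B.

*Proof of Theorem 1.* Let $S=f(\mathcal G)$ and $P=\operatorname{conv}S$. We have $\max V_y>\lambda$ exactly when $y\in C_\lambda+S$. Likewise, $\min V_y>\lambda$ exactly when $y\in C_\lambda\ominus(-S)$. Since $\int_0^\infty|C_\lambda|\,d\lambda=1$,
$$\delta(V)=\int_0^\infty\bigl(|C_\lambda+S|-|C_\lambda|\bigr)d\lambda,\qquad\varepsilon(V)=\int_0^\infty\bigl(|C_\lambda|-|C_\lambda\ominus(-S)|\bigr)d\lambda.\tag{4}$$
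Level sets of zero volume contribute nothing. Any other level set is convex with finite positive volume. Its closure $C$ is therefore a convex body, and passing to the closure changes none of the volumes in (4).

The functional $D$ is monotone and translation invariant, and it depends only on the convex hull of its argument. Lemmas 2 and 1 give
$$D(-S)=D(-P)\le D(\kappa P)\le\kappa D(S)\le\kappa\bigl(|C+S|-|C|\bigr).$$
This proves (a). If $C=-C$, then $D(-S)=D(S)$, and Lemma 1 alone proves (b).

For (c), put $F(y)=\max V_y$ and $G(y')=\min V_{-y'}$. By symmetry, $G(y')=\min_{t\in S}\varphi(y'+t)$. Choose $t\in S$ with $F(y)=\varphi(y-t)$. Log-concavity gives
$$F(y)G(y')\le\varphi(y-t)\varphi(y'+t)\le\varphi\Bigl(\frac{y+y'}2\Bigr)^2.$$
The Prékopa–Leindler inequality (F3) then yields $(1+\delta(V))(1-\varepsilon(V))\le1$. ∎

### B. Reduction to Random Probing

A *random probe* of rate $q$ reveals its input with probability $q$ and nothing otherwise. A channel $V$ can be simulated from such a probe if and only if $q\ge\varepsilon(V)$ [2], [14]. Theorem 1 therefore gives the following.

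**Corollary 1.** *An additive channel with symmetric unimodal noise and maximal leakage $L\le\log2$ can be simulated exactly from a random probe of rate $e^L-1$. If the noise is also log-concave, no rate below $1-e^{-L}$ suffices.*

For circuits whose wires leak independently through such channels, random probing security thus transfers without the factor $M-1$ of (3).

## IV. Mrs. Gerber's Lemma for Min-Entropy Under Additive Noise

### A. Origin of the Parity Effect

In our notation, the high-noise bounds of [1] read as follows.

**Theorem 2 (Béguinot et al. [1, Thms. 7, 9 and 10]).** *If every $\delta_i\le\frac1{M-1}$, then $\delta\le(M-1)^d\prod_i\delta_i$. If moreover*
$$\mathbb P(X_i=x\mid Y_i=y)\le\tfrac1{M-1}\quad\text{for all }i,x,y,\tag{5}$$
*then the constant $(M-1)^d$ can be replaced by $1$ for even $d$, and by $M-1$ for odd $d$.*

**Remark 3.** Let $M\ge3$, and let $f$ be scalar and nonconstant. Then (5) fails for Gaussian noise of every variance. Indeed, one of the two extreme values of $f$ has at most $M/2$ preimages. As $y$ tends to infinity on that side, the posterior concentrates on them. Its maximum tends to a limit of at least $2/M>1/(M-1)$.

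The next lemma shows where the parity comes from. Its case $O=\emptyset$ is the known submultiplicativity of $\varepsilon$ [2], [14].

**Lemma 3 (Sign Rule).** *For arbitrary channels and any $O\subset\{0,\dots,d\}$, the product $\prod_{i\in O}\delta_i\prod_{i\notin O}\varepsilon_i$ is an upper bound on $\delta$ if $\#O$ is odd, and on $\varepsilon$ if $\#O$ is even.*

*Proof.* Fix $\mathbf y$, and let $u_i=W_i(y_i|\cdot)$. Put $v_i=\max u_i-u_i$ for $i\in O$, and $v_i=u_i-\min u_i$ otherwise. By (1) and (2),
$$W_{\mathbf y}-\bar W_{\mathbf y}=(-1)^{\#O}\Bigl(v_0*\dots*v_d-\prod_i\bar v_i\Bigr).$$
The convolution on the right is nonnegative. So $\prod_i\bar v_i$ bounds $\max W_{\mathbf y}-\bar W_{\mathbf y}$ when $\#O$ is odd, and $\bar W_{\mathbf y}-\min W_{\mathbf y}$ when $\#O$ is even. Finally, $\int\bar v_i\,dy_i$ equals $\delta_i$ for $i\in O$, and $\varepsilon_i$ otherwise. ∎

For even $d$, take $O$ to contain all shares. This gives $\delta\le\prod_i\delta_i$ without assumption (5). For odd $d$, one share $j$ must be left out, at the cost of a factor $\varepsilon_j/\delta_j$. Theorem 1 bounds this factor and yields the following.

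**Theorem 3 (Unimodal Noise).** *Let $d$ be odd. Suppose that one share leaks through an additive channel with unimodal noise, dimension $k$ and asymmetry $\kappa$. Then, whatever the other channels,*
$$\delta\le\kappa\prod_{i=0}^d\delta_i\le\min(k,M-1)\prod_{i=0}^d\delta_i.$$
*If that noise is symmetric, then $\delta\le\prod_i\delta_i$.*

Appendix F shows that the constant $\kappa=r-1$ cannot be lowered when $\mathcal G$ has a subgroup of index $r\ge2$. It also shows that unimodality cannot be dropped.

### B. Optimal Constant for Symmetric Noise

Define
$$c_d(\mathcal G)=\tfrac12\max_{s_0,\dots,s_d:\,\mathcal G\to\{\pm1\}}\operatorname{osc}(s_0*\dots*s_d).\tag{6}$$
The convolution takes values in $[-1,1]$, so $c_d(\mathcal G)\le1$. The choice $s_i=2\cdot1_{\{0\}}-1$ shows that $c_d(\mathcal G)>0$.

**Theorem 4 (Symmetric Unimodal Noise).** *Suppose that every share leaks through an additive channel with symmetric unimodal noise.*

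*(a) In every finite Abelian group,*
$$\max(\delta,\varepsilon)\le\min\{1,2c_d(\mathcal G)\}\prod_{i=0}^d\delta_i.\tag{7}$$

*(b) If $M$ is even, or $M$ is prime, or at least one share has scalar leakage, then*
$$\max(\delta,\varepsilon)\le c_d(\mathcal G)\prod_{i=0}^d\delta_i.\tag{8}$$

*(c) For every group, all noise densities and all prescribed $\delta_0,\dots,\delta_d\in[0,1)$, there are two-valued leakage functions with $\delta=\varepsilon=c_d(\mathcal G)\prod_i\delta_i$.*

Thus, in the cases of (b) and below one bit of maximal leakage per share, no leakage function is worse than a single noisy bit.

*Proof.* By Theorem 1(b), $\varepsilon_i\le\delta_i$ for all $i$. Write $c_d=c_d(\mathcal G)$.

(a) Lemma 3 with $O=\{0\}$ and with $O=\emptyset$ gives the constant $1$.

Next, every $u:\mathcal G\to\mathbb R$ is a constant plus $\frac12\operatorname{osc}u$ times a convex combination of $\pm1$-valued functions. Since osc is a seminorm that vanishes on constants, (6) implies
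$$\operatorname{osc}(u_0*\dots*u_d)\le2^{-d}c_d\prod_i\operatorname{osc}u_i.\tag{9}$$
Apply this to (2) and integrate. We obtain
$$\delta+\varepsilon\le2^{-d}c_d\prod_i(\delta_i+\varepsilon_i)\le2c_d\prod_i\delta_i.$$

(b) If $M$ is even, there is a surjective character $\chi:\mathcal G\to\{\pm1\}$. Since $\chi*\chi=\chi$, we have $c_d=1$, and (a) applies. The prime case is proved in Appendix C, and the scalar case in Appendix D.

(c) Let $s_0,\dots,s_d$ attain (6), and put $F=s_0*\dots*s_d$. No $s_i$ is constant, because $c_d>0$. Take $f_i(x)=s_i(x)v_i$ for a vector $v_i$. Then $W_i(y|x)=a_i(y)+b_i(y)s_i(x)$, where
$$a_i(y)=\tfrac12\bigl(\varphi_i(y-v_i)+\varphi_i(y+v_i)\bigr),\qquad b_i(y)=\tfrac12\bigl(\varphi_i(y-v_i)-\varphi_i(y+v_i)\bigr).$$
Hence $\delta_i=\int|b_i|$. This is continuous in $v_i$, vanishes at $0$, and tends to $1$ at infinity. So it takes every value in $[0,1)$.

By (1), $W_{\mathbf y}-\bar W_{\mathbf y}=b(\mathbf y)(F-\bar F)$ with $b(\mathbf y)=\prod_ib_i(y_i)$. Since $\int b=0$, the positive and negative parts of $b$ each have integral $\frac12\prod_i\delta_i$. Therefore $\delta=\varepsilon=\frac12\operatorname{osc}(F)\prod_i\delta_i$. ∎

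For even $M$, the range in (c) is the whole range in which masking is guaranteed to help. Indeed, revealing $\chi(X_i)$ for every $i$ gives $\delta_i=\delta=1$ at every order.

**Proposition 1 (Prime Order).** *Let $p=2h+1$ be an odd prime. Then*
$$c_d(\mathbb Z_p)=\Bigl(\frac2p\Bigr)^dz_d,\qquad z_d=\#\bigl\{n\in\{1,\dots,h\}^d:\ n_j+n_{j+1}>h\text{ for }1\le j<d\bigr\}.$$
*The maximum in (6) is attained by the least significant bit, $s_i(x)=(-1)^x$ for $0\le x<p$. As $p\to\infty$, $c_d(\mathbb Z_p)$ tends to $E_d/d!$, where $E_d$ counts the permutations of $d$ letters with $\pi_1>\pi_2<\pi_3>\cdots$.*

*Proof.* See Appendix E. ∎

The limits for $d=1,\dots,5$ are $1,\frac12,\frac13,\frac5{24},\frac2{15}$. Classically $E_d/d!\sim2(2/\pi)^{d+1}$, which agrees with the rate in [4], [13]. Since $z_{d+1}\le hz_d$, the constant strictly decreases with each added share.

### C. Bound on the Probability of Success

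Consider key recovery as in [1]. The key $K$ is uniform on $\mathcal G$ and independent of the public texts $T_1,\dots,T_m$. In trace $j$, a function of $(K,T_j)$ is masked with fresh shares and observed with fresh noise. Let $\mathbb P_s$ be the best probability of guessing $K$.

**Corollary 2.** *Under the assumptions of Theorem 4, let $\Delta$ be the right-hand side of (7), or of (8) when it applies. If $\Delta\le1$, then*
$$\mathbb P_s\le\mathbb E\min\{1,2^N/M\},\qquad N\sim\mathrm{Binomial}(m,\Delta).\tag{10}$$

*Proof.* The case $\Delta=0$ is trivial. Otherwise, since $\varepsilon\le\Delta$, we can write
$$W(\mathbf y|x)=(1-\Delta)Q(\mathbf y)+\Delta V(\mathbf y|x).$$
Here $Q$ is the density proportional to $\min W_{\mathbf y}$, and $V$ is a channel. If $\Delta=1$, take $V=W$. Since $\delta\le\Delta$, we have $\int\max V_{\mathbf y}\,d\mathbf y=(\Delta+\delta)/\Delta\le2$.

Tell the attacker which traces were drawn from $V$. Their number is distributed as $N$. Given this information and the texts, the integral of the largest likelihood over all keys is at most $2^N$. The conditional probability of success is therefore at most $\min\{1,2^N/M\}$. ∎

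Dropping the minimum in (10) gives $(1+\Delta)^m/M$, which is what the linear bound [1, Thm. 3] yields from $\delta\le\Delta$. For small $\Delta$ and large $M$, that bound becomes vacuous near $m=(\ln M)/\Delta$, whereas (10) stays small until about $(\log_2M)/\Delta$. Appendix F shows that, for Boolean masking, (10) is optimal in the worst case within a factor of two for every $m$.

## V. Conclusion and Perspectives

The parity effect found in [1] is governed by the ratio between the complementary Doeblin coefficient of a share and $\exp(I_\infty)-1$. Under additive symmetric unimodal noise, this ratio is at most one. Hirche's binary product formula then holds as an upper bound in every finite Abelian group, and it is optimal in groups of even order. Under skewed unimodal noise, the ratio is at most the asymmetry of the leakage function.

Two questions remain open. When $M$ is odd and composite and all leakages are multivariate, we have only located the optimal constant between $c_d(\mathcal G)$ and $\min\{1,2c_d(\mathcal G)\}$. Also, our inequalities remain valid above one bit of maximal leakage per share, but we have not identified the worst leakage function in that range.

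## References

[1] J. Béguinot, Y. Liu, O. Rioul, W. Cheng, and S. Guilley, "Maximal leakage of masked implementations using Mrs. Gerber's lemma for min-entropy," *IEEE ISIT*, 2023. arXiv:2305.06276.

[2] J. Béguinot, W. Cheng, S. Guilley, and O. Rioul, "Formal security proofs via Doeblin coefficients: Optimal side-channel factorization from noisy leakage to random probing," *CRYPTO*, 2024. IACR ePrint 2024/199.

[3] J. Béguinot, W. Cheng, S. Guilley, Y. Liu, L. Masure, O. Rioul, and F.-X. Standaert, "Removing the field size loss from Duc et al.'s conjectured bound for masked encodings," IACR ePrint 2022/1738.

[4] F. Benhamouda, A. Degwekar, Y. Ishai, and T. Rabin, "On the local leakage resilience of linear secret sharing schemes," *CRYPTO*, 2018.

[5] A. Duc, S. Dziembowski, and S. Faust, "Unifying leakage models: From probing attacks to noisy leakage," *EUROCRYPT*, 2014.

[6] S. Faust, L. Masure, E. Micheli, M. Orlt, and F.-X. Standaert, "Connecting leakage-resilient secret sharing to practice: Scaling trends and physical dependencies of prime field masking," *EUROCRYPT*, 2024.

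[7] C. Hirche, "Rényi bounds on information combining," *IEEE ISIT*, 2020.

[8] S. Huczynska, F. Rakhmonov, and C. H. Yip, "Majorization and additive tuples in $\mathbb Z_2^n$," arXiv:2609.07855, 2026.

[9] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, pp. 1625–1657, 2020.

[10] V. Jog and V. Anantharam, "The entropy power inequality and Mrs. Gerber's lemma for groups of order $2^n$," *IEEE ISIT*, 2013.

[11] V. F. Lev, "Linear equations over $\mathbb F_p$ and moments of exponential sums," *Duke Math. J.*, vol. 107, pp. 239–263, 2001.

[12] M. Madiman, L. Wang, and J. O. Woo, "Entropy inequalities for sums in prime cyclic groups," *SIAM J. Discrete Math.*, vol. 35, pp. 1628–1649, 2021. Numbering follows arXiv:1710.00812.

[13] H. K. Maji, H. H. Nguyen, A. Paskin-Cherniavsky, T. Suad, M. Wang, X. Ye, and A. Yu, "Tight estimate of the local leakage resilience of the additive secret-sharing scheme & its consequences," *ITC*, 2022.

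[14] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[15] G. Matheron, "La formule de Steiner pour les érosions," *J. Appl. Probab.*, vol. 15, pp. 126–135, 1978.

[16] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[17] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, pp. 769–772, 1973.

## Appendix

### A. Background on Convexity and Rearrangement

We use four known facts. The first three are standard in convex geometry [16].

**(F1)** A compact convex set $P$ of dimension $n\ge1$ with centroid at the origin satisfies $-P\subset nP$.

**(F2)** Let $C=\{x:\langle x,\nu_j\rangle\le b_j\text{ for all }j\}$ be a polytope of positive volume in $\mathbb R^k$, with distinct unit vectors $\nu_j$. Let $\sigma_j$ be the area of its facet with normal $\nu_j$, or $0$ if there is none. Then $|C|$ is differentiable in $b$, with $\partial|C|/\partial b_j=\sigma_j$. If $P$ is a compact convex set with support function $h_P$, then $\frac1k\sum_jh_P(\nu_j)\sigma_j$ is the mixed volume of $(P,C,\dots,C)$. Mixed volumes are nonnegative and monotone under inclusion.

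**(F3) Prékopa–Leindler inequality.** If nonnegative integrable functions on $\mathbb R^k$ satisfy $F(y)G(y')\le H(\frac{y+y'}2)^2$ for all $y,y'$, then $\int F\int G\le(\int H)^2$.

**(F4) Lev's inequality** ([11]; see [12, Lem. 6.3]). Let $p$ be prime and $A_1,\dots,A_n\subset\mathbb Z_p$. Let $J_1,\dots,J_n$ be intervals, meaning sets of consecutive residues, with $\#J_i=\#A_i$. For every $r$, the sum of the $r$ largest values of $1_{A_1}*\dots*1_{A_n}$ is at most the corresponding sum for $1_{J_1}*\dots*1_{J_n}$.

### B. Proof of Lemma 2

Translate $P$ so that $0\in P$. The sets $C(s)=C\ominus sP$ then decrease with $s\ge0$. We show that $|C(s)|$ is convex in $s$.

If $C$ is a polytope as in (F2), then
$$C(s)=\{x:\langle x,\nu_j\rangle\le b_j-sh_P(\nu_j)\text{ for all }j\}.$$
Its volume is continuous in $s$. While the volume is positive, its derivative is $-k$ times the mixed volume of $(P,C(s),\dots,C(s))$. This derivative is nonpositive and nondecreasing. Once the volume reaches $0$, it stays there. Hence $|C(s)|$ is convex.

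A general convex body is a decreasing intersection of polytopes. The corresponding sets $C(s)$ also decrease to their limit, so their volumes converge and convexity is preserved.

Thus $s\mapsto D(sP)$ is concave and vanishes at $0$. This gives $D(\rho P)\le\rho D(P)$ for $\rho\ge1$. ∎

### C. Proof of Theorem 4(b) for Prime Order

Let $M=p=2h+1$. The proof reduces the channels to sets, then to two set sizes, and then evaluates the resulting sum.

*Reduction to sets.* For $n=(n_0,\dots,n_d)\in\{0,\dots,p\}^{d+1}$, define
$$\Psi(n)=\max\bigl\{\max F-\bar F:\ F=1_{A_0}*\dots*1_{A_d},\ \#A_i=n_i\bigr\}.$$
By (F4) with $r=1$, intervals attain this maximum. Also, $\Psi(n)=0$ if some $n_i$ is $0$ or $p$.

For fixed $A_1,\dots,A_d$, the best choice of $A_0$ makes $\max F$ equal to $\frac1p$ times the sum of the $n_0$ largest values of $1_{A_1}*\dots*1_{A_d}$. By (F4), the same intervals maximize this sum for every $n_0$. Such a sum is concave in $n_0$, and $\bar F$ is linear in $n_0$. So $\Psi$ is concave in $n_0$, and by symmetry in each variable separately.

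Put $A_i(y,\lambda)=\{x:W_i(y|x)>\lambda\}$, so that
$$W_i(y|\cdot)=\int_0^\infty1_{A_i(y,\lambda)}\,d\lambda.\tag{11}$$
For $1\le l\le p$, let $\omega_i(l)$ be the measure of the set of pairs $(y,\lambda)$, with $\lambda>0$, for which $\#A_i(y,\lambda)=l$. By Definition 1,
$$\sum_{l=1}^p\omega_i(l)=1+\delta_i,\qquad\sum_{l=1}^p\omega_i(l)\frac lp=1,\qquad\omega_i(p)=1-\varepsilon_i.$$
Consequently,
$$\sum_{l=1}^{p-1}\omega_i(l)\frac lp=\varepsilon_i,\qquad\sum_{l=1}^{p-1}\omega_i(l)\Bigl(1-\frac lp\Bigr)=\delta_i.\tag{12}$$
The map $u\mapsto\max u-\bar u$ is sublinear. Substituting (11) into (2) therefore gives
$$\delta\le\sum_{n\in\{1,\dots,p-1\}^{d+1}}\Psi(n)\prod_i\omega_i(n_i).\tag{13}$$

*Reduction to two sizes.* Let $\psi$ be concave on $\{0,\dots,p\}$ and vanish at both ends. Write the line through its values at $h$ and $h+1$ as $l\mapsto\alpha l/p+\beta(1-l/p)$. This line lies above $\psi$, so $\alpha\ge\psi(p)=0$. Since $h+(h+1)=p$, we have $\alpha+\beta=\psi(h)+\psi(h+1)$. Now (12) and $\varepsilon_i\le\delta_i$ give
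$$\sum_{l=1}^{p-1}\omega_i(l)\psi(l)\le\alpha\varepsilon_i+\beta\delta_i\le\bigl(\psi(h)+\psi(h+1)\bigr)\delta_i.$$
Applying this to each variable of (13) in turn yields
$$\delta\le\Bigl(\prod_i\delta_i\Bigr)\sum_{n\in\{h,h+1\}^{d+1}}\Psi(n).\tag{14}$$

*Evaluation.* Let $J$ be an interval of size $h$, and put $u=1_J-h/p$. The complement of $J$ is an interval of size $h+1$, and its centered indicator is $-u$. By (1), half of the terms in the sum (14) equal $\max u^{*(d+1)}$, and the other half equal $-\min u^{*(d+1)}$. The sum is therefore
$$c^\star=2^d\operatorname{osc}\bigl(1_J^{*(d+1)}\bigr).\tag{15}$$
Taking $s_i=2\cdot1_J-1$ in (6) shows that $c^\star\le c_d(\mathbb Z_p)$. This proves (8) for $\delta$.

Complementing $A_0$ changes the sign of $F-\bar F$. So the same argument bounds $\varepsilon$, with $\Psi(p-n_0,n_1,\dots,n_d)$ in place of $\Psi(n)$, and it leads to the same sum. ∎

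### D. Proof of Theorem 4(b) for Scalar Leakage

Suppose that $Y_0$ is scalar. For $u:\mathcal G\to\mathbb R$, define
$$\Phi(u)=\int\max\bigl[(u-\bar u)*W_1(y_1|\cdot)*\dots*W_d(y_d|\cdot)\bigr]\,dy_1\cdots dy_d.$$
This functional is sublinear and vanishes on constants. Moreover, $\delta=\int\Phi(W_0(y|\cdot))\,dy$. By (9) and $\varepsilon_i\le\delta_i$, every $B\subset\mathcal G$ satisfies
$$\Phi(1_B)+\Phi(-1_B)\le\Gamma,\qquad\text{where }\Gamma=c_d(\mathcal G)\prod_{i\ge1}\delta_i.\tag{16}$$

Let $S=f_0(\mathcal G)=\{t_1<\dots<t_n\}$. Put $B_0=\mathcal G$ and $B_j=\{x:f_0(x)>t_j\}$, so that $B_n=\emptyset$. Fix $\lambda>0$. The level set $C_\lambda$ of the noise is an interval, of length $\ell$ say.

If the set $A_0(y,\lambda)$ of (11) is nonempty, its image under $f_0$ is $\{t_a,\dots,t_b\}$ for some $a\le b$. Its indicator is then $1_{B_{a-1}}-1_{B_b}$, so
$$\Phi(1_{A_0(y,\lambda)})\le\Phi(1_{B_{a-1}})+\Phi(-1_{B_b}).$$
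For $1\le j<n$, the set of $y$ with $a=j+1$ and the set of $y$ with $b=j$ both have measure $\min(\ell,t_{j+1}-t_j)$. The terms involving $B_0$ and $B_n$ vanish. By (16),
$$\int\Phi(1_{A_0(y,\lambda)})\,dy\le\Gamma\sum_{j=1}^{n-1}\min(\ell,t_{j+1}-t_j)=\Gamma\bigl(|C_\lambda+S|-|C_\lambda|\bigr).$$
Integrate over $\lambda$, using (11), sublinearity and (4). This gives $\delta\le\Gamma\delta_0$. Replacing $\Phi(u)$ by $\Phi(-u)$ gives $\varepsilon\le\Gamma\delta_0$. ∎

### E. Proof of Proposition 1

Appendix C shows that $\delta\le c^\star\prod_i\delta_i$ with $c^\star\le c_d(\mathbb Z_p)$. Theorem 4(c) then forces $c^\star=c_d(\mathbb Z_p)$. The odd residues $\{1,3,\dots,p-2\}$ are the image of $J$ under an invertible affine map of $\mathbb Z_p$. So the least significant bit also attains (6).

It remains to compute (15). Call a nonempty proper interval $B$ an *arc*. It has a center in $\mathbb R/p\mathbb Z$ and a *type* $\min(\#B,p-\#B)\in\{1,\dots,h\}$.

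*Claim.* If $B$ has type $n$, then $p\,(1_J*1_B)$ is a constant plus the indicators of $n$ arcs. These arcs are centered at the sum of the centers of $J$ and $B$. Their types are $h-n+1,\dots,h$, each occurring once.

Suppose first that $\#B=n$. The function is then a trapezoid whose level sets are concentric arcs of sizes $h+e$, for $e=n-1,n-3,\dots,1-n$. The type of such an arc is $h-|e|$ if $e\le0$, and $h-(e-1)$ if $e\ge1$. The subtracted numbers run once through $0,\dots,n-1$, as claimed. If $\#B=p-n$, apply this to the complement of $B$, and complement the resulting arcs. Types are unchanged, and the center moves twice by $p/2$. This proves the claim.

Start from $J$, which has type $h$, and apply the claim $d$ times. Then $p^d\,1_J^{*(d+1)}$ is a constant plus one arc indicator for each sequence counted by $z_d$. These arcs are concentric, hence nested, and none is empty or equal to $\mathbb Z_p$. The oscillation is therefore $z_d$. By (15), $c_d(\mathbb Z_p)=(2/p)^dz_d$.

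As $p\to\infty$, this tends to the volume of $\{x\in[0,1]^d:x_j+x_{j+1}>1\text{ for all }j<d\}$. Replacing $x_j$ by $1-x_j$ for even $j$ maps this set onto $\{x_1>x_2<x_3>\cdots\}$, whose volume is $E_d/d!$. ∎

### F. Discussion on the Optimality of the Bounds

*Skewed noise has a parity effect.* Let $\mathcal G$ have a subgroup of index $r\ge2$, and let $[x]$ denote the coset of $x$. Each share leaks $\theta e_{[x]}+Z\in\mathbb R^r$. Here $\theta>0$, the $e_j$ are the standard basis vectors, and $Z$ has independent standard exponential coordinates. Its density $\varphi$ is log-concave, and $\kappa\le r-1$ by (F1). We have
$$W_i(y|\cdot)=e^\theta\varphi(y)\,(1-1_{B(y)}),\qquad B(y)=\{x:y_{[x]}<\theta\}.$$
Under $\varphi$, each coset lies in $B(y)$ independently with probability $\eta=1-e^{-\theta}$. Hence $\delta_i=e^\theta(1-\eta^r)-1\sim\theta$ as $\theta\to0$.

By (1),
$$\delta=e^{(d+1)\theta}\,\mathbb E\max\bigl[(-1)^{d+1}(F-\bar F)\bigr],\qquad F=1_{B(y_0)}*\dots*1_{B(y_d)},$$
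where the $y_i$ are independent with density $\varphi$. If some $B(y_i)$ is empty, then $F=0$. With probability $\sim(r\theta)^{d+1}$, every $B(y_i)$ is a single coset. In that case $F$ is $r^{-d}$ times the indicator of a coset. The remaining cases have probability $O(\theta^{d+2})$, and $0\le F\le1$ always. Therefore
$$\lim_{\theta\to0}\frac{\delta}{\prod_i\delta_i}=\begin{cases}1&\text{if $d$ is even,}\\ r-1&\text{if $d$ is odd.}\end{cases}$$
So $\kappa=r-1$, and the first inequality of Theorem 3 is asymptotically tight.

*Unimodality is needed.* Take $\mathcal G=\mathbb Z_M$ and $f(x)=x\in\{0,\dots,M-1\}$. Let the noise be uniform on the union of the intervals $[n-\frac12,n+\frac12]$, over the integers $n$ with $|n|\le R$ that are not multiples of $M$. This noise is scalar and symmetric. Outside a set of outputs of probability $O(1/R)$, the posterior is uniform on $M-1$ values, as for the exclusion channel. As $R\to\infty$, we get $\delta_i\to\frac1{M-1}$, and (1) gives $\delta/\prod_i\delta_i\to M-1$ for odd $d$.

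*Corollary 2 is tight within a factor of two.* Take $\mathcal G=\mathbb F_2^n$ and $X=T(K)$, where the texts are independent uniformly random invertible affine maps. Share $i$ leaks $\delta_i\in[0,1]$ times its first bit, plus noise uniform on $[-\frac12,\frac12]$. This reveals the bit with probability $\delta_i$ and nothing otherwise.

Each trace thus reveals the first bit of $X$ with probability $\Delta=\prod_i\delta_i$. A fixed wrong key agrees with a revealed bit with probability at most $\frac12$, independently across traces. Given $N$ revealing traces, the expected number of consistent keys is at most $1+M2^{-N}$. The attacker guesses uniformly among them, so Jensen's inequality gives
$$\mathbb P_s\ge\mathbb E\,\frac1{1+M2^{-N}}\ge\tfrac12\,\mathbb E\min\{1,2^N/M\}.$$
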